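# An Exact Dimension-Free Bound on Expected Spectral Projections of Random Matrix Sums, with Application to Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix concentration inequalities (CIs) control the number of outlying eigenvalues of a random sum, and they carry a dimensional factor. In this work, we instead bound the expected projection onto the outlying eigenvectors, in the semi-definite sense. For independent, centered, symmetric summands with a given upper bound and a given variance bound, we show that this expectation is at most an explicit multiple of the identity. The multiple does not depend on the dimension and never exceeds the scalar Chernoff bound. At every threshold, it equals the worst case over all dimensions. At $s\ge1$ standard deviations in the Gaussian limit it has order $s^{-1/3}e^{-s^2/2}$, whereas scalar tails have order at most $s^{-1}e^{-s^2/2}$. We then consider Kalman filtering with sensors drawn with replacement, under a second-moment condition on the sensors. For stable systems, we bound the expected steady-state error covariance at every sample size, and an example attains the upper bound. For detectable systems, we bound any fixed weighted mean-square error with high probability. There, the dimensional factor is replaced by the rank of a stabilizing gain and an $H_\infty$ norm.

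**Keywords:** Concentration inequalities, Kalman filtering, Orthogonal polynomials, Sensor selection

## I. Introduction

When the sensors of a Kalman filter are drawn with replacement, their information matrix is a sum of independent and identically distributed (i.i.d.) positive semi-definite (p.s.d.) matrices. Calle and Bopardikar [1], [2] used this fact to bound the steady-state error covariance in the semi-definite sense, without any appeal to submodularity. Their upper bounds take effect after order $\rho\log(d/\delta)$ draws, where $d$ is the state dimension, $\delta$ is the failure probability, and $\rho$ compares one sensor with the average sensor. They also assume that every selection is detectable. The work [1] asks how much a better CI can tighten these guarantees, particularly for small samples.

The CI in [1] follows Ahlswede and Winter [3], whose method was sharpened by Tropp [4]. Later works replace $d$ by an intrinsic dimension [5], [6], compare the sum with a Gaussian matrix [7], [8], or extend the underlying Golden–Thompson inequality to functions with a convex second derivative [9]. These results concern eigenvalues and traces. For the event that no eigenvalue is an outlier, the coupon collector's problem shows that a dimensional factor is unavoidable.

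However, a poorly measured subspace harms an estimator only to the extent that it overlaps the directions the estimator uses. A trace does not record this overlap. We therefore study the *expected projection* onto that subspace. Semi-definite bounds on expected functions of Gaussian matrices with operator coefficients go back to Haagerup and Thorbjørnsen [10], and Buchholz [11] proved sharp even-moment comparisons for Gaussian series. To our knowledge, the optimal bound on the expected projection has not been determined.

*Contributions:* First, we determine this bound exactly, for independent centered summands that are bounded above and have bounded variance (Theorems 1 and 2). Its trace implies the matrix Bennett inequality, but its proof uses neither the Golden–Thompson inequality nor Lieb's theorem. Second, we show that the exact bound exceeds the worst scalar tail by an unbounded factor (Corollary 1). Third, under a second-moment condition, we derive two guarantees for the Kalman filter. One holds in expectation for stable systems and needs no minimum sample size (Theorem 3). The other holds with high probability and only requires the average sensor to be detectable (Theorem 4).

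## II. Preliminaries

### A. Notation

We write $\mathbb S^d$ for the real symmetric matrices of order $d$, $\preceq$ for the semi-definite order, and $[n]=\{1,\dots,n\}$. For $X\in\mathbb S^d$, the matrix $\mathbb 1\{X\ge\tau\}$ is the orthogonal projection onto the span of the eigenvectors with eigenvalue at least $\tau$. We define $\mathbb 1\{X\le\tau\}$ similarly. A matrix is *stable* if its spectral radius is below one. For a stable transfer function, $\|T\|_\infty=\sup_{|z|\ge1}\|T(z)\|$. The relation $\asymp$ denotes equality up to positive constant factors.

### B. Sampling Policy and Statistical Properties

The pool has $\eta$ candidate sensors. Candidate $j$ has an output matrix $C_j$, a noise covariance $R_j\succ0$, and an information matrix $C_j^TR_j^{-1}C_j$. We allow vector outputs. The selection $\mathcal S$ consists of $\gamma$ independent draws from a distribution on $[\eta]$. The drawn information matrices $Z_1,\dots,Z_\gamma$ are copies of a random matrix $Z$.

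Let $\bar Z=\mathbb E[Z]$ have rank $r\geq1$, and factor it as $\bar Z=C^TC$ with $C\in\mathbb R^{r\times d}$. The range of $Z$ lies in that of $\bar Z$ almost surely. Hence $Z=C^TYC$, where $Y\succeq0$ and $\mathbb E[Y]=I_r$. We define $Y_i$ in the same way and set $S=\sum_iY_i$. Our only assumption on the pool is that

$$\mathbb E[Y^2]\preceq\rho I_r\quad\text{for some }\rho>1.\tag{1}$$

The condition $Z\preceq\rho\bar Z$ of [1] implies (1). For scalar outputs, either condition forces $\rho\ge r$.

### C. Dynamical System Model and Kalman Filtering

The state obeys $x_{t+1}=Ax_t+w_t$ in $\mathbb R^d$, where $w_t$ is white Gaussian noise with covariance $Q\succ0$. The selection is fixed over time, and each drawn sensor has its own independent white Gaussian noise. If $\Xi\succeq0$ and $(A,\Xi^{1/2})$ is detectable, then the recursion

$$P_{t+1}=\big((AP_tA^T+Q)^{-1}+\Xi\big)^{-1}\tag{2}$$

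converges from every p.s.d. initial value to a limit $\mathcal P(\Xi)$. The steady-state filtered covariance is $P_{\mathcal S}=\mathcal P(\sum_iZ_i)$.

We use the following standard facts [12]. Increasing $\Xi$ preserves detectability and does not increase $\mathcal P(\Xi)$. The Kalman filter has the smallest error covariance among causal estimators, and its error is uncorrelated with its data. The steady-state filter is stable.

### D. Problem Statement

We seek the smallest $\delta$ such that $\mathbb E\,\mathbb 1\{S\le(1-\epsilon)\gamma\}\preceq\delta I$ for every pool satisfying (1), in every dimension. We also seek the resulting guarantees for $P_{\mathcal S}$.

## III. Main Results

### A. Matrix Concentration Inequalities

For comparison, we first restate the lower-tail bound of [1, Theorem 1], with its best refinement factor.

**Lemma 1** ([1]). *If $Z\preceq\rho\bar Z$ almost surely and $0<\epsilon\le2(1-1/\rho)$, then $\sum_iZ_i\succeq(1-\epsilon)\gamma\bar Z$ fails with probability at most $d\,e^{-\gamma\epsilon^2/(4(\rho-1))}$.*

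Our bound is the output of a short scalar recursion.

**Definition 1.** Let $\tau>0$, and let $\alpha_k\in\mathbb R$ and $\beta_k>0$ be given for $k\ge1$. Set $D_0=\tau$ and $\pi_0=1$. As long as $D_{k-1}>0$, set

$$\pi_k=\frac{D_{k-1}}{\beta_k}\,\pi_{k-1},\qquad D_k=\tau-\alpha_k-\frac{\beta_k^2}{D_{k-1}}.\tag{3}$$

Let $m$ be the first index with $D_m\le0$, and define

$$\Lambda(\tau)=\big(\pi_0^2+\pi_1^2+\dots+\pi_m^2\big)^{-1}.$$

For $b,\sigma,v>0$, we use three choices of coefficients.

| Bound | $\alpha_k$ | $\beta_k^2$ | Range |
|---|---|---|---|
| $\Lambda_{\rm B}$ | $k(b-\sigma^2/b)$ | $k(\gamma-k+1)\sigma^2$ | $0<\tau<\gamma b$, $k\le\gamma$ |
| $\Lambda_{\rm P}$ | $kb$ | $kv$ | $\tau>0$ |
| $\Lambda_{\rm G}$ | $0$ | $k$ | $\tau>0$ |

Lemma 2 shows that the recursion stops. The $\pi_k$ are the values at $\tau$ of the orthonormal polynomials of a centered binomial, Poisson, or Gaussian law. In the first case, this is the law of $\zeta=\xi_1+\dots+\xi_\gamma$, where the $\xi_i$ are i.i.d. with mean zero and values in $\{b,-\sigma^2/b\}$.

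**Theorem 1.** *Let $X_1,\dots,X_\gamma\in\mathbb S^d$ be independent, with $\mathbb E[X_i]=0$ and $X_i\preceq bI$ almost surely. Let $X=\sum_iX_i$ and $V=\sum_i\mathbb E[X_i^2]$. Assume one of the following.*

- *(B) $\mathbb E[X_i^2]\preceq\sigma^2I$ for every $i$. In this case, set $v=\gamma\sigma^2$ and $\Lambda=\Lambda_{\rm B}$.*
- *(P) $V\preceq vI$. In this case, set $\Lambda=\Lambda_{\rm P}$.*

*Then, for every $\tau$ in the corresponding range,*

$$\mathbb E\,\mathbb 1\{X\ge\tau\}\preceq\Lambda(\tau)\,I,\tag{4}$$

$$\mathbb E\,\mathbb 1\{X\ge\tau\}\preceq\Big(1+\frac v{\tau^2}\Big)\Lambda(\tau)\,\frac Vv.\tag{5}$$

Next, we show that (4) cannot be improved at any value of the parameters.

**Theorem 2.** *Fix $\gamma$, $b$, $\sigma$, and $0<\tau<\gamma b$. The supremum of $\|\mathbb E\,\mathbb 1\{X\ge\tau\}\|$, over all dimensions and all finitely supported i.i.d. summands as in case (B), equals $\Lambda_{\rm B}(\tau)$. For fixed $b,v,\tau>0$, the same holds in case (P) with $\Lambda_{\rm P}(\tau)$, when the supremum also runs over $\gamma$.*

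The following corollary describes the size of these bounds.

**Corollary 1.** *With $h(y)=(1+y)\log(1+y)-y$,*

$$\Lambda_{\rm B}(\tau)\le\inf_{\theta>0}e^{-\theta\tau}\,\mathbb E[e^{\theta\zeta}],\qquad\Lambda_{\rm P}(\tau)\le e^{-(v/b^2)\,h(b\tau/v)}.\tag{6}$$

*For fixed $b$, $\sigma$, and $s\ge1$, with universal constants,*

$$\lim_{\gamma\to\infty}\Lambda_{\rm B}(s\sigma\sqrt\gamma)=\Lambda_{\rm G}(s)\asymp s^{-1/3}e^{-s^2/2}.\tag{7}$$

We now compare these results with existing CIs. Taking traces in (4) and (5) gives

$$\mathbb P[\lambda_{\max}(X)\ge\tau]\le\min\Big\{d,\ \Big(1+\frac v{\tau^2}\Big)\frac{\operatorname{tr}V}v\Big\}\,\Lambda(\tau).\tag{8}$$

By (6), this contains the matrix Bennett inequality of [4] and an intrinsic-dimension bound of the type in [5], [6]. A trace bound only controls the average of $\psi^T\mathbb E\,\mathbb 1\{X\ge\tau\}\psi$ over unit vectors $\psi$, while (4) controls every $\psi$. Our optimality claim concerns (4), and we make none for (8).

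When $d=1$, Bentkus's inequality [13] bounds the worst tail in the limit (7) by $e^2/2$ times the Gaussian tail, which has order $s^{-1}e^{-s^2/2}$. The matrix worst case is therefore larger by a factor of order $s^{2/3}$. Thus, the scalar Chernoff bound holds in the semi-definite sense, but no constant multiple of the sharp scalar bound does.

Finally, we return to the problem in Section II-D. Take $X_i=I-Y_i$, $b=1$, and $\sigma^2=\rho-1$. Then $\zeta=\gamma-\rho N$, where $N\sim\mathrm{Bin}(\gamma,1/\rho)$. For these parameters, define $\delta_\epsilon=\Lambda_{\rm B}(\epsilon\gamma)$. Theorems 1 and 2, together with (6) and the Chernoff bound for $N$, give the answer.

**Corollary 2.** *Under (1), for every $\gamma\ge1$ and $\epsilon\in(0,1)$,*

$$\mathbb E\,\mathbb 1\{S\le(1-\epsilon)\gamma\}\preceq\delta_\epsilon I,\qquad\delta_\epsilon\le e^{-\gamma\epsilon^2/(2\rho)}.\tag{9}$$

*No constant smaller than $\delta_\epsilon$ is valid for all dimensions and all pools of vector-output sensors satisfying (1).*

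### B. Sensor Selection for State Estimation

Our first guarantee says that $\gamma$ random sensors are, in expectation, at least as good as an explicit number of copies of the average sensor.

**Theorem 3.** *Assume (1), and let $A$ be stable. Let $\lambda>0$ satisfy $\|C(zI-A)^{-1}Q^{1/2}\|_\infty^2\le1/\lambda$. With $N\sim\mathrm{Bin}(\gamma,1/\rho)$, define*

$$\gamma_{\rm e}=\Big(\mathbb E\,\frac1{\rho N+\lambda}\Big)^{-1}-\lambda>0.$$

*Then, for every $\gamma\ge1$,*

$$\mathcal P(\gamma\bar Z)\preceq\mathbb E[P_{\mathcal S}]\preceq\mathcal P(\gamma_{\rm e}\bar Z).\tag{10}$$

*The upper bound is attained when $A=0$, $Q=I/\lambda$, $\rho=d\geq2$, and $Z$ is uniform on the matrices $d\,e_je_j^T$. Moreover, $\gamma_{\rm e}\ge\gamma+1-\rho$ if $\lambda\ge\rho$, and $\gamma_{\rm e}\ge\gamma-5\rho$ if $\gamma\ge\rho\log(\gamma^2/(\lambda\rho))$.*

Under either of the last two conditions, random sampling costs only $O(\rho)$ sensors in expectation. The high-probability bound of Lemma 1 gives up $2\sqrt{(\rho-1)\gamma\log(d/\delta)}$ sensors.

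If $A$ is unstable, some selections may be undetectable. Assume only that $(A,C)$ is detectable. Fix a gain $L$ such that $A-LC$ is stable, and let $q$ be its rank. One may take $q$ to be at most the number of eigenvalues of $A$ of modulus at least one, counted with multiplicity. For $\epsilon\in(0,1)$, set $g=(1-\epsilon)\gamma$ and

$$T(z)=C(zI-A+LC)^{-1},\qquad\kappa=\big\|\,[\,\sqrt g\,TQ^{1/2},\ \ I-TL\,]\,\big\|_\infty^2.$$

If $A$ is stable and $L=0$, then $\kappa\le1+g/\lambda$.

**Theorem 4.** *Assume (1), and let $L,q,g,\kappa$ be as above. There is a random matrix $\Delta\succeq0$ with $\mathbb E[\Delta]\preceq4\kappa\delta_\epsilon\,\mathcal P(g\bar Z)$ such that, with probability at least $1-16q\kappa\delta_\epsilon$, the selection is detectable and*

$$P_{\mathcal S}\preceq\mathcal P(g\bar Z)+\Delta.\tag{11}$$

*Consequently, for each fixed $W\succeq0$, with probability at least $1-(16q+4/\epsilon)\kappa\delta_\epsilon$, the selection is detectable and*

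$$\operatorname{tr}(WP_{\mathcal S})\le\frac{1+\epsilon}{1-\epsilon}\operatorname{tr}\big(W\mathcal P(\gamma\bar Z)\big).\tag{12}$$

By (9), the guarantee (12) holds with probability at least $1-\delta$ once

$$\gamma\ge2\rho\,\epsilon^{-2}\log\big((16q+4/\epsilon)\kappa/\delta\big).$$

The quantity $\kappa$ grows at most linearly in $\gamma$. The state dimension enters only through $\rho$, $q$, and $\kappa$.

## IV. Numerics

We evaluate the bounds at $\gamma=60$, the smallest sample size studied in [1]. We take $\rho=3$, the smallest possible value for scalar sensors that span the three-dimensional state space used there. The entries below come directly from the formulas.

| $\epsilon$ | Lemma 1, divided by $d$ | Binomial Chernoff bound in (6) | $\delta_\epsilon$ | $m$ |
|---|---|---|---|---|
| $0.25$ | $0.626$ | $0.373$ | $0.296$ | $2$ |
| $0.50$ | $0.153$ | $1.46\times10^{-2}$ | $1.03\times10^{-2}$ | $5$ |
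| $0.75$ | $1.47\times10^{-2}$ | $2.53\times10^{-5}$ | $1.72\times10^{-5}$ | $10$ |

Next, we evaluate Theorem 3 at $\lambda=\rho=3$. It gives $\gamma_{\rm e}>58$ for $\gamma=60$, and $\gamma_{\rm e}=24/19$ for $\gamma=2$. With $d=3$ and $\delta=0.05$, Lemma 1 certifies about $15.7$ copies of the average sensor for $\gamma=60$, and none for $\gamma\le32$. The two guarantees differ in kind, since the former holds in expectation and the latter with probability $0.95$.

## V. Conclusion

We determined the exact dimension-free bound on the expected tail projection of an independent, centered matrix sum, given an upper bound and a variance bound. For sampling with replacement, the method gives covariance bounds at every sample size for stable systems. It also gives high-probability bounds without assuming that every selection is detectable.

The extremal examples in Theorem 2 have large dimension and rank. The exact constant in a fixed dimension, for scalar-output sensors, or under the stronger condition $Z\preceq\rho\bar Z$ is not determined here.

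## Appendix

We prove three lemmas and then the results of Section III. The first lemma concerns Definition 1.

**Lemma 2.**

*(a) The recursion stops in all three cases. In cases B and P, $D_k\le\tau-kb$ for $k\le m$.*

*(b) $\Lambda$ is jointly continuous in $\tau$ and the coefficients. It is unchanged when $\tau$, $\alpha_k$, and $\beta_k$ are scaled by a common positive factor.*

*(c) Let $J'$ be the symmetric tridiagonal matrix with diagonal $(0,\alpha_1,\dots,\alpha_{m-1},\alpha_m+D_m)$ and off-diagonal $(\beta_1,\dots,\beta_m)$. Then $(\pi_0,\dots,\pi_m)$ is an eigenvector of $J'$ with eigenvalue $\tau$.*

*(d) In case B, let $J$ be the symmetric tridiagonal matrix with diagonal $(0,\alpha_1,\dots,\alpha_\gamma)$ and off-diagonal $(\beta_1,\dots,\beta_\gamma)$. Then $f(J)_{00}=\mathbb E[f(\zeta)]$ for every function $f$ on the support of $\zeta$.*

*Proof.* (a) In case B,

$$D_k=\tau-kb-k\sigma^2\Big(\frac{\gamma-k+1}{D_{k-1}}-\frac1b\Big).$$

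By induction, $0<D_{k-1}\le\tau-(k-1)b<(\gamma-k+1)b$, so the bracket is positive. Hence $D_k\le\tau-kb$ and $m\le\gamma$. Case P is immediate. In case G, $D_{k-1}\le\tau$ gives $D_k\le\tau-k/\tau$.

(b) If $D_m<0$, then $m$ is locally constant. If $D_m=0$, a perturbation can make $D_m$ small and positive. Then $D_{m+1}<0$, and the single new term $\pi_{m+1}^2$ is small. The scaling claim follows from (3).

(c) Substitute $\beta_{k+1}\pi_{k+1}=D_k\pi_k$ and $\beta_k\pi_{k-1}=\pi_k\beta_k^2/D_{k-1}$ into each row.

(d) We have $\xi_i^2=\sigma^2+(b-\sigma^2/b)\xi_i$. Thus $J$ represents multiplication by $\zeta$ on the orthonormal functions $\binom\gamma k^{-1/2}\sum_{|U|=k}\prod_{i\in U}(\xi_i/\sigma)$, for $0\le k\le\gamma$. ∎

The next lemma is the main step. It is an operator counterpart of the Chebyshev–Markov–Stieltjes inequality at an extreme quadrature node [14]. The nested test sets in its proof were suggested by the duality for birth-and-death chains in [15].

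Let $\mathcal H=\bigoplus_{k\ge0}\mathcal H_k$ be an orthogonal decomposition of a finite-dimensional real Hilbert space. We write $u_k$ and $u_{\le k}$ for the components of $u$ in $\mathcal H_k$ and in $\mathcal H_{\le k}=\mathcal H_0\oplus\dots\oplus\mathcal H_k$. An operator is *block tridiagonal* if it maps each $\mathcal H_k$ into $\mathcal H_{k-1}\oplus\mathcal H_k\oplus\mathcal H_{k+1}$.

**Lemma 3.** *Let $H$ be symmetric and block tridiagonal, and let $\Pi=\mathbb 1\{H\le0\}$. Let $\pi_0,\dots,\pi_m$ and $\beta_1,\dots,\beta_m$ be positive, and set $K_j=\sum_{k\le j}\pi_k^2$. Suppose that, for $0\le j<m$,*

$$|\langle u,Hw\rangle|\le\beta_{j+1}\|u\|\|w\|\quad\text{for }u\in\mathcal H_j,\ w\in\mathcal H_{j+1},\tag{13}$$

$$\langle u,Hu\rangle\ge\beta_{j+1}\frac{\pi_{j+1}}{\pi_j}\|u_j\|^2\quad\text{for }u\in\mathcal H_{\le j}.\tag{14}$$

*Then $\|\Pi w\|^2\le(K_k/K_m)\|w\|^2$ for all $k\le m$ and $w\in\mathcal H_k$.*

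*Proof.* For $0\le j\le m$, define

$$\mathcal U_j=\{u\in\mathcal H_{\le j}:\ \|u_{\le i}\|^2\le K_i\text{ for }0\le i\le j\},\qquad M_j=\max_{u\in\mathcal U_j}\|\Pi u\|.$$

Set $M_{-1}=K_{-1}=0$. The set $\mathcal U_k$ contains the ball of radius $\sqrt{K_k}$ in $\mathcal H_k$. It therefore suffices to show that $M_k/K_k\le K_m^{-1/2}$, and we may assume $M_k>0$.

Fix $0<c<M_k/K_k$. Let $j$ be the smallest maximizer of $M_j-cK_j$ over $\{-1,\dots,m\}$. The maximum is positive, so $j\ge0$ and $M_j>0$. We will show that $j=m$. This gives $cK_m<M_m\le\sqrt{K_m}$, and the lemma follows by letting $c\uparrow M_k/K_k$.

Suppose that $j<m$. Let $u\in\mathcal U_j$ attain $M_j$, and set $\phi=\Pi u/M_j$. Every $w$ satisfies $\langle w,\phi\rangle\le\|\Pi w\|$, with equality at $w=u$. Thus $u$ maximizes $\langle\cdot,\phi\rangle$ over $\mathcal U_j$. The constraints are convex and hold strictly at the origin, so the Karush–Kuhn–Tucker conditions give

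$$\phi_{\le j}=\sum_{i=0}^j\mu_i\,u_{\le i},\qquad\mu_i\ge0.\tag{15}$$

Here $\mu_i=0$ unless $i$ is *active*, meaning that $\|u_{\le i}\|^2=K_i$.

First, we bound $\mu_j$. Let $l$ be the largest active index below $j$, or $l=-1$ if there is none. By (15), $\phi$ equals $\mu_ju$ on the levels $l+1,\dots,j$. Hence

$$M_j=\langle u_{\le l},\phi\rangle+\mu_j(\|u\|^2-K_l)\le M_l+\mu_j(K_j-K_l).$$

The choice of $j$ gives $M_j-M_l>c(K_j-K_l)$. Therefore $\mu_j>c$, and $j$ is active.

Next, let $i$ be active. The neighboring constraints give $\|u_i\|\ge\pi_i$ and, if $i<j$, also $\|u_{i+1}\|\le\pi_{i+1}$. For active $i<j$, (13) and (14) then give

$$\langle u,Hu_{\le i}\rangle=\langle u_{\le i},Hu_{\le i}\rangle+\langle u_{i+1},Hu_i\rangle\ge\beta_{i+1}\|u_i\|\Big(\frac{\pi_{i+1}}{\pi_i}\|u_i\|-\|u_{i+1}\|\Big)\ge0.$$

Since $H\Pi\preceq0$, we have $\langle u,H\phi\rangle\le0$. Expanding with (15), we obtain

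$$0\ge\sum_{i=0}^j\mu_i\langle u,Hu_{\le i}\rangle+\langle u_j,H\phi_{j+1}\rangle\ge\beta_{j+1}\|u_j\|\Big(\mu_j\frac{\pi_{j+1}}{\pi_j}\|u_j\|-\|\phi_{j+1}\|\Big).$$

Since $\|u_j\|\ge\pi_j$, it follows that $\|\phi_{j+1}\|>c\,\pi_{j+1}$.

Finally, the vector $w=u+\pi_{j+1}\phi_{j+1}/\|\phi_{j+1}\|$ lies in $\mathcal U_{j+1}$. Thus

$$M_{j+1}\ge\langle w,\phi\rangle>M_j+c\,\pi_{j+1}^2,$$

which contradicts the maximality of $M_j-cK_j$. ∎

We now place a random sum in this setting. Let $X_1,\dots,X_\gamma$ be as in Theorem 1, with finite supports. Let $\mathcal H$ be the space of $\mathbb R^d$-valued functions of $(X_1,\dots,X_\gamma)$, with $\langle u,w\rangle=\mathbb E[u^Tw]$. Random matrices act on $\mathcal H$ by multiplication.

Let $E_i$ be the orthogonal projection that averages over $X_i$. For $U\subseteq[\gamma]$, let $\mathcal H_U$ be the range of $\prod_{i\in U}(I-E_i)\prod_{i\notin U}E_i$, and let $u_U$ be the component of $u$ in $\mathcal H_U$. This is Hoeffding's orthogonal decomposition [16]. Set $\mathcal H_k=\bigoplus_{|U|=k}\mathcal H_U$, so that $\mathcal H_0$ consists of the constant vectors. The resulting tridiagonal form is familiar from quantum probability [17].

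**Lemma 4.** *In cases (B) and (P), $X$ is block tridiagonal, and its block from $\mathcal H_k$ to $\mathcal H_{k+1}$ has norm at most $\beta_{k+1}$. Let $c_0,\dots,c_{j-1}>0$, and in case (B) assume $c_k\le(\gamma-k)b$. Then every $u\in\mathcal H_{\le j}$ satisfies*

$$\langle u,Xu\rangle\le\sum_{k=1}^j\Big[c_{k-1}\|u_{k-1}\|^2+\Big(\alpha_k+\frac{\beta_k^2}{c_{k-1}}\Big)\|u_k\|^2\Big].\tag{16}$$

*Proof.* The operator $X_i$ commutes with $E_l$ for $l\ne i$, so it preserves $\mathcal H_{U\setminus i}\oplus\mathcal H_U$ whenever $i\in U$. Also, $E_iX_iE_i=0$. Hence $X$ is block tridiagonal, and

$$\langle u,Xu\rangle=\sum_U\sum_{i\in U}\big[\langle u_U,X_iu_U\rangle+2\langle u_{U\setminus i},X_iu_U\rangle\big].\tag{17}$$

For $u\in\mathcal H_k$ and $|U|=k+1$, we have $(Xu)_U=\sum_{i\in U}X_iu_{U\setminus i}$. The Cauchy–Schwarz inequality and independence give

$$\|(Xu)_{k+1}\|^2\le(k+1)\sum_{|U'|=k}\ \sum_{i\notin U'}\langle u_{U'},\mathbb E[X_i^2]\,u_{U'}\rangle\le\beta_{k+1}^2\|u\|^2.$$

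In case (P), the terms of (17) with $|U|=k$ therefore sum to at most $kb\|u_k\|^2+2\beta_k\|u_{k-1}\|\|u_k\|$. This implies (16).

In case (B), fix $i\in U$ with $|U|=k$, and let $y=E_iX_iu_U\in\mathcal H_{U\setminus i}$. Since $\|E_iX_i\|^2=\|E_iX_i^2E_i\|\le\sigma^2$, we have $\|y\|\le\sigma\|u_U\|$. Testing $bI-X_i\succeq0$ on $u_U+y/b$ gives

$$\langle u_U,X_iu_U\rangle\le b\|u_U\|^2-\|y\|^2/b.$$

Set $a=c_{k-1}/(\gamma-k+1)$, so that $0<a\le b$. The cross term in (17) equals $2\langle u_{U\setminus i},y\rangle$, which is at most $a\|u_{U\setminus i}\|^2+\|y\|^2/a$. Because $1/a-1/b\ge0$, the bracket in (17) is at most

$$a\|u_{U\setminus i}\|^2+\Big(b-\frac{\sigma^2}b+\frac{\sigma^2}a\Big)\|u_U\|^2.$$

When we sum over these pairs $(U,i)$, each set of size $k-1$ occurs $\gamma-k+1$ times and each set of size $k$ occurs $k$ times. This gives (16). ∎

***Proof of Theorem 1.*** First, assume finite supports, and let $H=\tau I-X$. Lemma 4 gives (13). For $j<m$, Lemma 2(a) allows the choice $c_k=D_k$ in (16). Since $\alpha_k+\beta_k^2/D_{k-1}=\tau-D_k$, the sum telescopes, and

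$$\langle u,Hu\rangle\ge D_j\|u_j\|^2\quad\text{for }u\in\mathcal H_{\le j}.$$

By (3), this is (14).

The projection $\Pi$ of Lemma 3 is multiplication by $\mathbb 1\{X\ge\tau\}$. For a constant vector $\psi$, we have $\|\Pi\psi\|^2=\psi^T\mathbb E\,\mathbb 1\{X\ge\tau\}\psi$. Lemma 3 with $k=0$ gives (4).

Next, $X\psi\in\mathcal H_1$ and $\|X\psi\|^2=\psi^TV\psi$. Also, $m\ge1$ and $K_1=1+\tau^2/v$. Lemma 3 with $k=1$ gives

$$\tau^2\|\Pi\psi\|^2\le\|\Pi X\psi\|^2\le(1+\tau^2/v)\,\Lambda(\tau)\,\psi^TV\psi,$$

which is (5).

For general supports, replace each $X_i$ by its conditional expectations on increasing finite $\sigma$-fields that generate $\sigma(X_i)$. This preserves the hypotheses and does not increase $V$. The new sums converge almost surely to $X$. For $0<\tau'<\tau$, choose a continuous function $f$ between the indicators of $[\tau,\infty)$ and $[\tau',\infty)$. By bounded convergence, $\mathbb E[f(X)]$ obeys both bounds at $\tau'$. Let $\tau'\uparrow\tau$ and use Lemma 2(b). ∎

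***Proof of Theorem 2.*** Theorem 1 gives the upper bounds. For the lower bounds we truncate to a Hamming ball, a device used for bounds on codes in [18].

Consider case (B), and take $m$ and $D_m$ from Definition 1. For large $\eta$, let $\mathbb R^d$ have an orthonormal basis $e_U$ indexed by the sets $U\subseteq[\eta]$ with $|U|\le m$. For $j\in[\eta]$, define $\mathcal X_j$ as follows. If $j\notin U$ and $|U|<m$, it acts on the pair $(e_U,e_{U\cup j})$ by

$$\begin{pmatrix}0&\sigma\\ \sigma&b-\sigma^2/b\end{pmatrix},$$

with $D_m/m\le0$ added to the lower right entry when $|U|=m-1$. It is zero on the remaining basis vectors. The displayed block has eigenvalues $b$ and $-\sigma^2/b$, so $\mathcal X_j\preceq bI$.

First, draw $\gamma$ indices uniformly with replacement. They are distinct with probability tending to one as $\eta\to\infty$. On that event, the orthonormal vectors

$$\binom\gamma k^{-1/2}\sum_{U\subseteq\mathcal S,\ |U|=k}e_U,\qquad0\le k\le m,$$

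span an invariant subspace of $\sum_{j\in\mathcal S}\mathcal X_j$, on which this sum acts as $J'$. By Lemma 2(c), its spectral measure at $e_\emptyset$ has an atom of mass $\Lambda_{\rm B}(\tau)$ at $\tau$.

Next, we check the moments. In the average of $\mathcal X_j$ or $\mathcal X_j^2$ over $j$, the lower right entries contribute a diagonal matrix of norm $O(1/\eta)$. The off-diagonal entries between two adjacent levels form a matrix with entries $O(1/\eta)$. It has at most $m$ non-zero entries per row and $\eta$ per column, so its norm is $O(\eta^{-1/2})$. The upper left entries are $0$ for $\mathcal X_j$ and $\sigma^2$ for $\mathcal X_j^2$. Thus, the average $\bar{\mathcal X}$ of the $\mathcal X_j$ tends to zero in norm, and the average of the $\mathcal X_j^2$ is at most $(\sigma^2+o(1))I$.

We can therefore choose $\theta_\eta\to1$ so that the matrices $\theta_\eta(\mathcal X_j-\bar{\mathcal X})$ satisfy the hypotheses of case (B) exactly. This changes the sum by $o(1)$ in norm. For distinct draws, its spectral measure at $e_\emptyset$ then converges weakly to that of $J'$. Hence, at each threshold $\tau'<\tau$, the supremum is at least $\Lambda_{\rm B}(\tau)$. Fixing $\tau'$ and letting $\tau\downarrow\tau'$ proves case (B), by Lemma 2(b).

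For case (P), take $\sigma^2=v/\gamma$ and let $\gamma\to\infty$. Each coefficient of $\Lambda_{\rm B}$ converges to that of $\Lambda_{\rm P}$, so $\Lambda_{\rm B}(\tau)\to\Lambda_{\rm P}(\tau)$. ∎

***Proof of Corollary 1.*** For large $c$, the matrices $J'+cI$ and $J+cI$ have non-negative entries. The former is entrywise at most the leading submatrix of the latter. Expanding the exponentials and using Lemma 2(c) and (d), we obtain, for $\theta>0$,

$$\Lambda_{\rm B}(\tau)\,e^{\theta\tau}\le(e^{\theta J'})_{00}\le(e^{\theta J})_{00}=\mathbb E[e^{\theta\zeta}].$$

With $\sigma^2=v/\gamma$ and $\gamma\to\infty$, the right side tends to $\exp\big(v(e^{\theta b}-1-\theta b)/b^2\big)$. Optimizing over $\theta$ proves (6).

The limit in (7) follows from Lemma 2(b), after dividing the threshold and coefficients by $\sigma\sqrt\gamma$. In case G, the $\pi_k$ are the orthonormal Hermite polynomials evaluated at $s$. The $D_k$ are the pivots of $sI$ minus their Jacobi matrix. Thus $s$ lies between the largest zeros of $\pi_m$ and $\pi_{m+1}$.

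We use two estimates from [19, Theorem 1.1 and Corollary 1.2], specialized to the Gaussian weight. The largest zero of $\pi_n$ is $2\sqrt n\,(1+O(n^{-2/3}))$. For each fixed $c$,

$$\sum_{k<n}\pi_k(s)^2\asymp n^{1/6}e^{s^2/2}\quad\text{uniformly for }\Big|\frac s{2\sqrt n}-1\Big|\le c\,n^{-2/3}.$$

Taking $n=m+1\asymp s^2$ proves (7). ∎

The last two proofs share a *reference filter*. For $g>0$, consider the output $y_t=Cx_t+g^{-1/2}n_t$, where $n_t$ is standard white noise. Let $x_0$ have mean zero and covariance $A\mathcal P(g\bar Z)A^T+Q$. The Kalman filter is then time-invariant. It has the form $\hat x_t=\sum_{l=0}^tF_ly_{t-l}$, where $F_l$ decays exponentially. Let $\chi_t=x_t-\sum_{l=0}^tF_lCx_{t-l}$, which is independent of the measurement noise. Then

$$\mathcal P(g\bar Z)=\lim_{t\to\infty}\operatorname{Cov}(\chi_t)+g^{-1}\sum_lF_lF_l^T.\tag{18}$$

Running this filter on noisier data shows that $\mathcal P(\theta g\bar Z)\preceq\theta^{-1}\mathcal P(g\bar Z)$ for $0<\theta\le1$.

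Also, suppose $\nu_t$ is the output of a stable system that is driven by standard white noise and has squared $H_\infty$ norm at most $a$. For any fixed matrix $M$, Parseval's identity gives

$$\lim_{t\to\infty}\operatorname{Cov}\Big(\sum_{l=0}^tF_lM\nu_{t-l}\Big)\preceq a\sum_lF_lMM^TF_l^T.\tag{19}$$

***Proof of Theorem 3.*** First, we show that

$$\mathbb E[(S+\lambda I)^{-1}]\preceq(\gamma_{\rm e}+\lambda)^{-1}I.\tag{20}$$

Take $X_i=I-Y_i$, $b=1$, $\sigma^2=\rho-1$, and $\tau=\gamma+\lambda$. Then $H=\tau I-X=S+\lambda I$. Define $c_\gamma=0$ and $c_{k-1}=\beta_k^2/(\tau-\alpha_k-c_k)$. If $c_k\le\gamma-k$, the denominator exceeds $k\sigma^2$, so $0<c_{k-1}\le\gamma-k+1$. Thus (16) applies with $j=\gamma$, and it gives

$$\langle u,Hu\rangle\ge(\tau-c_0)\|u_0\|^2.$$

For a constant unit vector $\psi$, take $u=H^{-1}\psi$. Since $\|u_0\|\ge\langle\psi,u\rangle=\langle u,Hu\rangle$, we obtain $\langle\psi,H^{-1}\psi\rangle\le(\tau-c_0)^{-1}$. Successive Schur complements and Lemma 2(d) give

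$$(\tau-c_0)^{-1}=\big((\tau I-J)^{-1}\big)_{00}=\mathbb E[(\rho N+\lambda)^{-1}].$$

This proves (20).

Next, we construct an estimator. The shift by $\lambda$ plays the role of the comparison medium of Hashin and Shtrikman [20]. Let $G=S(S+\lambda I)^{-1}$ and $\bar G=\mathbb E[G]$. By (20), $\bar G\succeq\gamma_{\rm e}(\gamma_{\rm e}+\lambda)^{-1}I$.

The output $S^{1/2}Cx_t+n_t$ has the same information matrix as the selection. Multiply it by $B=\bar G^{-1}(S+\lambda I)^{-1}S^{1/2}$ and feed it to the reference filter with $g=\gamma_{\rm e}$. With $M=\bar G^{-1}G-I$, the error is

$$\chi_t-\sum_lF_lMCx_{t-l}-\sum_lF_lBn_{t-l}.$$

For each selection, the limiting covariance of this error dominates $P_{\mathcal S}$. The third term is uncorrelated with the first two. The cross-covariance of the first two is linear in $M$, so it vanishes on averaging over the selection, because $\mathbb E[M]=0$. Applying (19) with $\nu_t=Cx_t$ and $a=1/\lambda$, we obtain

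$$\mathbb E[P_{\mathcal S}]\preceq\lim_{t\to\infty}\operatorname{Cov}(\chi_t)+\sum_lF_l\,\mathbb E[\lambda^{-1}MM^T+BB^T]\,F_l^T.$$

The identity $\lambda^{-1}G^2+S(S+\lambda I)^{-2}=\lambda^{-1}G$ gives

$$\mathbb E[\lambda^{-1}MM^T+BB^T]=\lambda^{-1}(\bar G^{-1}-I)\preceq\gamma_{\rm e}^{-1}I.$$

The upper bound in (10) now follows from (18).

For the lower bound, note that for $\Omega\succ0$,

$$x^T(A\Omega^{-1}A^T+Q)^{-1}x=\min_y\big[y^T\Omega y+(x-Ay)^TQ^{-1}(x-Ay)\big].$$

This is concave and non-decreasing in $\Omega$. By induction in (2), $P_t^{-1}$ is concave in $\Xi$. Hence $P_t$ and its limit $\mathcal P(\Xi)$ are convex in $\Xi$, and Jensen's inequality applies.

In the stated example, $P_{\mathcal S}=(S+\lambda I)^{-1}$ is diagonal, and each diagonal entry of $S$ has the law of $\rho N$. So the upper bound is attained.

Finally, we estimate $\gamma_{\rm e}$. Its derivative in $\lambda$ is non-negative by the Cauchy–Schwarz inequality. The binomial law satisfies

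$$\mathbb E\frac1{N+1}\le\frac\rho{\gamma+1},\qquad\mathbb E\frac1{(N+1)(N+2)}\le\frac{\rho^2}{\gamma^2}.$$

The first bound gives $\gamma_{\rm e}\ge\gamma+1-\rho$ at $\lambda=\rho$, and hence for all $\lambda\ge\rho$. For $\lambda<\rho$, we use $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$, which holds for $N\ge1$. Under the stated condition on $\gamma$,

$$\mathbb E\frac1{\rho N+\lambda}\le\frac{e^{-\gamma/\rho}}\lambda+\frac1\gamma+\frac{3\rho}{\gamma^2}\le\frac1\gamma+\frac{4\rho}{\gamma^2}.$$

Thus $\gamma_{\rm e}\ge\gamma-4\rho-\lambda\ge\gamma-5\rho$. ∎

***Proof of Theorem 4.*** Use the reference filter with $g=(1-\epsilon)\gamma$, and define

$$\Pi=\mathbb 1\{S\le g\},\qquad\Delta=\frac{4\kappa}g\sum_lF_l\,\Pi\,F_l^T.$$

By (9) and (18), $\mathbb E[\Delta]\preceq4\kappa\delta_\epsilon\mathcal P(g\bar Z)$. Since $S\succeq g(I-\Pi)$, the selection is at least as informative as the output $(I-\Pi)y_t$. It suffices to prove detectability and (11) for that output.

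First, let $\Gamma$ be the orthogonal projection onto the row space of $L$. By (9),

$$\mathbb E\|\Gamma\Pi\|^2\le\mathbb E\operatorname{tr}(\Gamma\Pi)\le q\,\delta_\epsilon.$$

Hence the event $\|\Gamma\Pi\|^2\le1/(16\kappa)$ has probability at least $1-16q\kappa\delta_\epsilon$. We work on this event. Letting $z\to\infty$ shows that $\kappa\ge1$, so $\|TL\|_\infty\le1+\sqrt\kappa\le2\sqrt\kappa$. Since $L=L\Gamma$, we have $\|TL\Pi\|_\infty\le1/2$. For $|z|\ge1$, it follows that

$$\det\big(zI-A+L(I-\Pi)C\big)=\det(zI-A+LC)\,\det\big(I-T(z)L\Pi\big)\ne0.$$

Thus $A-L(I-\Pi)C$ is stable, which proves detectability.

Next, run the observer

$$\tilde x_{t+1}=A\tilde x_t+L(I-\Pi)\nu_t,\qquad\nu_t=y_t-C\tilde x_t,\qquad\tilde x_0=0.$$

Its state depends only on the available output $(I-\Pi)y$. Its error $\tilde e_t=x_t-\tilde x_t$ satisfies

$$\tilde e_{t+1}=(A-LC)\tilde e_t+w_t-g^{-1/2}Ln_t+L\Pi\nu_t,\qquad\nu_t=C\tilde e_t+g^{-1/2}n_t.$$

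The transfer function from $(Q^{-1/2}w,\,n)$ to $\nu$ is therefore

$$(I-TL\Pi)^{-1}\big[\,TQ^{1/2},\ \ g^{-1/2}(I-TL)\,\big],$$

and its squared $H_\infty$ norm is at most $4\kappa/g$.

Finally, feed the available signal $(I-\Pi)y_t+\Pi C\tilde x_t=y_t-\Pi\nu_t$ to the reference filter. The resulting error is

$$(x_t-\hat x_t)+\sum_{l=0}^tF_l\,\Pi\,\nu_{t-l}.$$

For a fixed selection, the second term is a linear function of $y_0,\dots,y_t$, so it is uncorrelated with the first. The first has covariance $\mathcal P(g\bar Z)$. By (19), the second has limiting covariance at most $\Delta$. This proves (11).

By Markov's inequality, $\operatorname{tr}(W\Delta)\le\epsilon\operatorname{tr}(W\mathcal P(g\bar Z))$ except with probability at most $4\kappa\delta_\epsilon/\epsilon$. A union bound and the inequality $\mathcal P(g\bar Z)\preceq(1-\epsilon)^{-1}\mathcal P(\gamma\bar Z)$ give (12). ∎
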